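\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\LDI}{\ensuremath{\mathrm{LD}^{\mu}}}
\newcommand{\LDIinf}{\ensuremath{\mathrm{LD}^{\mu}_{\infty}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\imp}{\supset}
\newcommand{\defn}{\triangleq}
\newcommand{\ind}{\stackrel{\mu}{=}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\It}{\mathsf{it}}
\newcommand{\reds}{\twoheadrightarrow}
\newcommand{\no}{\mathord{\sim}}
\newcommand{\pt}{\mathit{put}}
\newcommand{\gt}{\mathit{get}}
\newcommand{\Pt}{\mathit{Put}}
\newcommand{\Gt}{\mathit{Get}}
\newcommand{\wrap}{\mathit{wrap}}
\newcommand{\call}{\mathit{call}}
\newcommand{\nat}{\mathit{nat}}
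\newcommand{\num}{\mathit{num}}

\title{The Weakest Dependency Condition for Normalization\\
in a Ground Logic of Definitions with Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logics of definitions, such as the one behind the Abella proof assistant,
restrict the ways in which defined atoms may depend on one another. We
determine how far this restriction can be weakened in the infinitary ground
logic through which Tiu, and Guermond and Nadathur, prove consistency. Write
$A\succ B$ when the ground atom $A$ depends on $B$ both positively and
negatively, possibly through other atoms. We show that a signed dependency
graph guarantees the normalizability of all ground natural deduction proofs,
for every definition over it, if and only if $\succ$ has no infinite chain.
This is the order-consistency condition of logic programming. Its sufficiency
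covers inductive predicates that occur only positively in their own clauses,
and yields cut admissibility for the ground logic and consistency. For
necessity, we turn any infinite chain into a closed proof whose head reduction
diverges. When every negative edge of the graph is accompanied by a positive
one, the condition is also equivalent to guaranteeing cut admissibility, and
to guaranteeing conservativity. It then amounts to ground stratification with
only truly negative occurrences counted. The obstruction appears already in a
classically consistent one-clause definition where $p\,n$ refers to no defined
atom except $p\,(n+1)$: this definition proves the double negation shift.
\end{abstract}

\section{Introduction}

A logic of definitions extends intuitionistic predicate logic with rules that
unfold an atom according to a set of clauses. The logics of this kind that run
from McDowell and Miller's~\cite{MM00} to the logic $\mathcal G$ of
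Abella~\cite{GMN11} are used to reason about rule-based specifications. Since
a clause such as $p\defn p\imp\bot$ makes them inconsistent, each imposes a
stratification condition on definitions.

The original condition orders predicate symbols, and so excludes logical
relations. Tiu~\cite{Tiu12} replaced it by \emph{ground stratification}, in
which ordinal levels are assigned to ground atoms. An atom in the body of a
clause may not have a higher level than the head, and must have a lower one if
it stands to the left of an implication. Guermond and Nadathur~\cite{GN25}
added inductive definitions, obtaining the logic \LDI. They prove it
consistent by interpreting it in an infinitary ground logic \LDIinf\ and
showing that the derivations of that logic are normalizable, so that cut is
admissible in it. They also suggest that, for inductive definitions, only
truly negative occurrences should need to be prohibited. Later work adds
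generic quantification~\cite{Gue26} and a modified induction rule for ground
stratified inductive definitions~\cite{GN26}.

These stratification conditions are sufficient conditions on the graph of
dependencies between ground atoms. We ask where the process of weakening them
must end. For two-valued consistency, the corresponding question is the
problem of characterizing dangerous reference graphs~\cite{RRM13}. There, an
acyclic graph of finite out-degree is harmless by compactness, and the
conjectured answer in terms of Yablo's graph~\cite{BS17} has recently been
refuted~\cite{Note26}. We show that the proof-theoretic question has a simple
answer, and that this answer is close to ground stratification.

Give each edge of the dependency graph the sign of the occurrence that
produces it. Write $A\succ B$ if there are walks of both signs from $A$ to
$B$, and call the graph \emph{order-consistent} if $\succ$ has no infinite
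chain. Throughout, an inductive predicate is required to occur only positively
in its own clauses, though not necessarily strictly positively. We prove two
characterizations.

The first (Theorem~\ref{thm:norm}) holds for every signed graph on the ground
atoms. All ground natural deduction proofs are normalizable, for all
definitions over the graph, exactly when the graph is order-consistent.
Otherwise there is a definition over the graph with a closed proof whose head
reduction is infinite. This definition can be taken to be finite if the graph
comes from a finite definition.

The second (Theorem~\ref{thm:cut}) concerns provability. Suppose that every
negative edge is accompanied by a positive one, so that each dependency is
either monotone or unrestricted. Then order-consistency is also equivalent to
cut admissibility in \LDIinf\ for all definitions over the graph, and to the
conservativity of all these definitions. The counterexamples here have
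quantifier-free bodies but may have infinitely many clauses. In particular,
among conditions that only say which atoms a body may use and which of them it
may use to the left of an implication, ground stratification is the weakest
that ensures cut admissibility (Corollary~\ref{cor:ground}). For arbitrary
signed graphs we obtain a necessary condition and a sufficient condition for
cut admissibility, and leave the gap between them open.

The main contribution is the necessity half of these theorems. The sufficiency
half extends the cut admissibility and consistency theorems of~\cite{GN25}. It
combines a reducibility argument with the notion of order-consistency and its
fixed-point construction, which are due to Sato~\cite{Sato90} and
Fages~\cite{Fages94}. For finite graphs, the first characterization is a
version of Mendler's theorem on recursive types~\cite{Men91}. Mendler's
looping term needs a negative cycle, whereas the infinite graphs that we must
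handle may have no cycles at all.

Section~\ref{sec:logic} presents the ground logic, its proof terms and the
dependency graphs. Section~\ref{sec:examples} gives examples on both sides of
the boundary. Section~\ref{sec:suff} proves that order-consistency is
sufficient, and Section~\ref{sec:nec} proves the converses.
Section~\ref{sec:conclusion} discusses related work and what remains open.

\section{A Ground Logic with Definitions and Induction}\label{sec:logic}

We use the ground logic of~\cite{GN25} with its stratification requirement
removed.

\subsection{Syntax}

Terms are simply typed $\lambda$-terms, modulo $\beta\eta$, over a countable
signature. A type is \emph{first-order} if it does not contain the type $o$ of
formulas. Quantifiers range over first-order types, and each nonlogical
constant either has a first-order type or is a predicate on such types. The
arguments of an atom therefore contain no predicates or logical symbols. A
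term or formula is \emph{ground} if it is closed. We assume a base type $\nat$
whose ground terms are the numerals built from $z$ and $s$, and we identify
these with the natural numbers. We write $\neg C$ for $C\imp\bot$.

Some predicates are \emph{parameters}: they have no clauses and no unfolding
rules. We assume that there is a parameter $a:\nat\to o$. In the formulation
of~\cite{GN25}, the same effect is obtained from the clause $a\,X\defn a\,X$,
whose ground rules merely repeat their conclusions.

A \emph{definition} $\D$ declares each remaining predicate to be a fixed-point
or an inductive predicate, and supplies a countable set of clauses $H\defn B$
or $H\ind B$ accordingly. The head $H$ is an atom in the higher-order pattern
fragment and contains all the free variables of the clause. The \emph{bodies}
of a ground atom $A$ are the formulas $B\rho$, where $B$ is the body of a
clause with head $H$ and $\rho$ is a ground substitution with $H\rho=A$.

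It is convenient to group ground formulas by their \emph{components}. The
\emph{conjunctive} formulas $\top$, $C_1\wedge C_2$ and $\forall x.C$ have as
components the empty family, the pair $C_1,C_2$, and the family of ground
instances $C[t/x]$, respectively. The \emph{disjunctive} formulas are $\bot$,
$C_1\vee C_2$ and $\exists x.C$, with the analogous components, together with
the fixed-point atoms, whose components are their bodies. The components of an
inductive atom are also its bodies. We write $(C_i)_{i\in I}$ for the
components of $C$.

A ground atom \emph{occurs positively} in itself. It occurs with a given sign
in a non-atomic conjunctive or disjunctive formula if it occurs with that sign
in a component. It occurs with a given sign in $C\imp E$ if it occurs with
that sign in $E$ or with the opposite sign in $C$. We place just one
requirement on definitions:
\begin{quote}
no atom of an inductive predicate $p$ occurs negatively in a body of an atom
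of $p$.
\end{quote}
Some requirement of this kind is needed, as the predicate $\mathit{odd}$
of~\cite[Section~3]{GN25} shows.

\subsection{Logical Rules}

A ground sequent $\Gamma\vdash E$ has a finite multiset $\Gamma$ of
assumptions, and a derivation is a well-founded tree. The logic \LDIinf\ has
the axiom $A\vdash A$ for atoms, weakening, contraction, cut, the usual rules
for $\imp$, and the following rules:
\[
\frac{\{\Gamma\vdash C_i\}_{i\in I}}{\Gamma\vdash C}\qquad
\frac{\Gamma,C_i\vdash E}{\Gamma,C\vdash E}\qquad (C\text{ conjunctive})
\]
\[
\frac{\Gamma\vdash C_i}{\Gamma\vdash C}\qquad
\frac{\{\Gamma,C_i\vdash E\}_{i\in I}}{\Gamma,C\vdash E}\qquad
(C\text{ disjunctive})
\]
\[
\frac{\Gamma\vdash B}{\Gamma\vdash p\,\vec t}\;\mu\mathcal R\qquad
\frac{\{B[S/p]\vdash S\,\vec u\}_{\vec u,B}\qquad\Gamma,S\,\vec t\vdash E}
     {\Gamma,p\,\vec t\vdash E}\;\mu\mathcal L\qquad(p\text{ inductive})
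\]
In $\mu\mathcal R$, the formula $B$ is a body of $p\,\vec t$. In
$\mu\mathcal L$, the invariant $S$ is a closed term of the same type as $p$,
the tuple $\vec u$ ranges over all ground arguments, and $B$ ranges over the
bodies of $p\,\vec u$. Induction on the number of logical symbols in $C$ gives
a cut-free derivation of $C\vdash C$.

In~\cite{GN25}, the clauses of an inductive predicate are first packed into
one operator, using $\vee$, $\exists$, $\wedge$ and a defined equality.
Unpacking the operator derives our two $\mu$ rules from theirs without cut,
and derives theirs from ours with cut. The two presentations thus prove the
same sequents, and cut admissibility for ours implies it for theirs. Our
general counterexamples use no inductive predicates, so they apply to both.

We use one fact about the non-ground logic, the Grounding Lemma
of~\cite[Section~5.3]{GN25}: every ground instance of a sequent derivable in
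\LDI\ is derivable in \LDIinf. Its proof translates a derivation rule by rule
and does not use stratification.

\subsection{Proof Terms and Normalizability}

We describe reduction by natural deduction proof terms. Terms and
\emph{eliminators} are given by
\[
M,N::=x\mid\lambda x.M\mid\langle M_i\rangle_{i\in I}\mid\iota_iM\mid M\,e
\qquad\quad
e::=N\mid\pr_i\mid[x.N_i]_{i\in I}\mid\It^{\vec t}_F .
\]
A term is a well-founded, countably branching tree with finitely many free
variables, taken up to renaming of bound variables. The eliminator
$\It^{\vec t}_F$ records an inductive predicate $p$, an invariant $S$, and a
family $F$ of closed terms. A \emph{stack} $\pi$ is a finite sequence of
eliminators, and $\epsilon$ is the empty stack.

Variables, abstractions and applications are typed as usual, in a finite
context. The other typing rules are as follows.
\begin{itemize}
\item For conjunctive $C$: if $M_i:C_i$ for all $i$ then
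$\langle M_i\rangle_i:C$, and if $M:C$ then $M\,\pr_i:C_i$.
\item For $C$ disjunctive or an inductive atom: if $M:C_i$ then $\iota_iM:C$.
\item For disjunctive $C$: if $M:C$, and $N_i:E$ under the extra assumption
$x:C_i$ for all $i$, then $M\,[x.N_i]_i:E$.
\item If $M:p\,\vec t$, and $F_{\vec u,i}:B_i[S/p]\imp S\,\vec u$ in the empty
context for all $\vec u$ and all bodies $B_i$ of $p\,\vec u$, then
$M\,\It^{\vec t}_F:S\,\vec t$.
\end{itemize}
A \emph{proof} is a typed term. Every derivable sequent has a proof, by the
usual translation of left rules into eliminations and of cuts into
applications.

To reduce an induction, we lift it through the connectives. Fix $p$, $S$ and
$F$. We define a closed term $m^+_C:C\imp C[S/p]$ when no atom of $p$ occurs
negatively in $C$, and a closed term $m^-_C:C[S/p]\imp C$ when none occurs
positively. The recursion is on the number of logical symbols in $C$:
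\begin{align*}
m^+_{p\,\vec u}&=\lambda x.\,x\,\It^{\vec u}_F,\\
m^\pm_C&=\lambda x.\,x&&\text{for any other atom $C$,}\\
m^\pm_C&=\lambda x.\,\langle m^\pm_{C_i}\,(x\,\pr_i)\rangle_i
   &&\text{for $C$ conjunctive,}\\
m^\pm_C&=\lambda x.\,x\,[y.\,\iota_i(m^\pm_{C_i}\,y)]_i
   &&\text{for $C$ disjunctive and not atomic,}\\
m^\pm_{C\imp E}&=\lambda x.\lambda y.\,m^\pm_E\,(x\,(m^\mp_C\,y)).
\end{align*}
\emph{Head reduction} is the deterministic relation given by
\begin{align*}
(\lambda x.M)\,N\,\pi&\to M[N/x]\,\pi,&
(\iota_iM)\,[x.N_j]_j\,\pi&\to N_i[M/x]\,\pi,\\
\langle M_j\rangle_j\,\pr_i\,\pi&\to M_i\,\pi,&
(\iota_iM)\,\It^{\vec t}_F\,\pi&\to F_{\vec t,i}\,(m^+_{B_i}\,M)\,\pi,
\end{align*}
where $B_i$ is the $i$th body of $p\,\vec t$. It preserves types, by inversion
of the typing rules and the usual substitution property. We write $\reds$ for
its reflexive and transitive closure. Note that $M\to M'$ implies
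$M\pi\to M'\pi$.

The next definition is the natural deduction counterpart of normalizability
in~\cite{GN25}, written in the style of~\cite{JM03}.

\begin{definition}[normalizability]
The set $\N$ of normalizable terms and the set $\St$ of normalizable stacks
are the least sets closed under the following rules.
\begin{enumerate}
\item If $M\to M'$ and $M'\in\N$, then $M\in\N$.
\item The terms $\lambda x.M$, $\langle M_i\rangle_i$ and $\iota_iM$ are in
$\N$ if their immediate subterms are.
\item If $\pi\in\St$, then $x\,\pi\in\N$.
\item $\epsilon\in\St$. If $\pi\in\St$, then $\pr_i\,\pi\in\St$; so is
$N\,\pi$ when $N\in\N$; and so is $\It^{\vec t}_F\,\pi$ when all members of
$F$ are in $\N$.
\item If $x$ is not free in $\pi$ and $N_i\,\pi\in\N$ for all $i$, then
$[x.N_i]_i\,\pi\in\St$.
\end{enumerate}
\end{definition}

Head reduction terminates on every normalizable term, because the terms
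introduced by rules 2 and 3 have no head reduct.

\begin{lemma}[Normal form lemma]\label{lem:nf}
A ground sequent that has a normalizable proof has a cut-free derivation.
\end{lemma}
\begin{proof}
We argue by induction on the definition of $\N$ and $\St$. For a stack
$\pi\in\St$, the claim is that if $y\,\pi:E$ in the context $\Gamma,y:C$,
where $y$ is fresh, then $\Gamma,C\vdash E$ has a cut-free derivation.

Rule 1 uses preservation of types, rule 2 a right rule, and rule 3 the claim
for the stack followed by contraction. The empty stack gives $C\vdash C$ and
weakening. A stack that begins with an argument or a projection gives the left
rule for an implication or a conjunctive formula. For a stack that begins with
$\It^{\vec t}_F$, we have cut-free derivations of
$\vdash B_i[S/p]\imp S\,\vec u$. These must end with the right rule for
$\imp$, and their premises allow us to apply $\mu\mathcal L$. In rule 5, each
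$N_i\,\pi$ proves $\Gamma,C_i\vdash E$, and we apply the left rule for the
disjunctive formula $C$.
\end{proof}

\subsection{Dependency Graphs}

A \emph{signed graph} has as its vertices the ground atoms of the predicates
that are not parameters. Its directed edges are labelled positive or negative.
Loops are allowed, and so are two edges of opposite signs with the same
endpoints. The sign of a finite walk is the product of the signs of its edges,
and the empty walk is positive.

The \emph{dependency graph} $G(\D)$ has an edge of a given sign from $A$ to
$A'$ when $A'$ occurs with that sign in a body of $A$. We say that $\D$ is
\emph{over} $G$ if $G(\D)$ is a subgraph of $G$.

\begin{definition}[order-consistency~\cite{Sato90,Fages94}]
Write $A\succ A'$ if there are both a positive and a negative walk from $A$ to
$A'$. A signed graph is order-consistent if there is no infinite sequence
$A_0\succ A_1\succ\cdots$, repetitions being allowed.
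\end{definition}

A negative closed walk through $A$ gives $A\succ A$, so an order-consistent
graph has no such walk.

\section{Stratification and Infinite Descent}\label{sec:examples}

Every definition permitted in~\cite{GN25} has an order-consistent graph. Its
levels do not increase along edges and decrease along negative ones, so they
decrease along $\succ$. It also meets our requirement on inductive predicates,
since all the atoms of such a predicate have the same level.

Order-consistency permits more than this. It accepts the clause
$q\ind\neg\neg q$, in which $q$ is positive but not strictly positive. It also
accepts $e\,N\defn\neg\,e\,(s\,N)$. Here there is an infinite path of negative
edges, but no two atoms are joined by walks of both signs.

For an example on the other side, consider the single clause
\begin{equation}\label{eq:ray}
p\,N\ \defn\ a\,N\wedge\bigl(p\,(s\,N)\vee\neg\,p\,(s\,N)\bigr).
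\end{equation}
Each atom of $p$ refers to just one other, and there are no cycles.
Classically, the clause says only that $p$ and $a$ coincide.
Intuitionistically, it has a consequence that does not mention $p$. Let
$\Gamma_0$ consist of the formulas
\[
\forall n.\,\neg\neg\,a\,n\qquad\text{and}\qquad\neg\,\forall n.\,a\,n .
\]
We write $C\equiv C'$ when $C\vdash C'$ and $C'\vdash C$ are derivable.

\begin{lemma}[Shift lemma]\label{lem:shift}
The sequent $\Gamma_0\vdash\bot$ has no derivation that avoids the rules for
defined atoms. It is derivable under any definition for which there are ground
formulas $P_0,P_1,\ldots$ with
$P_n\equiv a\,n\wedge(P_{n+1}\vee\neg P_{n+1})$ for all $n$.
\end{lemma}
\begin{proof}
Take the Kripke model with worlds $0\le1\le\cdots$, whose domain is constantly
the set of ground terms, and in which $a\,n$ holds at $k$ just when $n<k$.
Every world forces $\Gamma_0$. All the rules other than those for defined
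atoms are sound for this model, including cut and the infinitary quantifier
rules. This proves the first claim.

For the second, $\neg\neg(P_{n+1}\vee\neg P_{n+1})$ is an intuitionistic
theorem, and double negation commutes with binary conjunction. Hence
$\Gamma_0\vdash\neg\neg P_n$ for every $n$. Now $P_n$ gives
$P_{n+1}\vee\neg P_{n+1}$, and $\Gamma_0$ refutes the second disjunct, so
$\Gamma_0,P_n\vdash P_{n+1}$. By finitely many cuts,
$\Gamma_0,P_0\vdash a\,n$ for each $n$. The infinitary rule for $\forall$
gives $\Gamma_0,P_0\vdash\forall n.\,a\,n$, and so $\Gamma_0\vdash\neg P_0$.
This contradicts $\Gamma_0\vdash\neg\neg P_0$.
\end{proof}

The argument does not depend on having infinitary rules. Define $\num$ by
$\num\,z\ind\top$ and $\num\,(s\,N)\ind\num\,N$. Induction on $\num$ with the
invariant $\lambda n.\,(\forall m.\neg\neg\,a\,m)\imp p\,z\imp p\,n$ turns it
into a finite derivation from \eqref{eq:ray}, by the rules of \LDI, of the
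double negation shift
\[
\forall n.\,\neg\neg\,a\,n\ \vdash\ \neg\neg\,\forall n.\,(\num\,n\imp a\,n).
\]
The obstruction therefore needs neither a cycle nor a quantifier in the body
of a clause.

\section{Proving Normalizability for Order-Consistent Definitions}
\label{sec:suff}

We first solve systems of equations over an order-consistent graph in an
arbitrary complete lattice. We then apply this to a lattice of reducibility
candidates.

\subsection{Solving the Equations}

Let $G$ be a signed graph with vertex set $V$, and let $L$ be a complete
lattice. For $\xi,\eta\in L^V$, write $\xi\le_A\eta$ if
\begin{itemize}
\item $\xi(A')\le\eta(A')$ whenever there is a positive walk from $A$ to $A'$,
and
\item $\xi(A')\ge\eta(A')$ whenever there is a negative walk from $A$ to $A'$.
\end{itemize}
The following is the argument of~\cite{Fages94}, with $L$ in place of the two
truth values.

\begin{lemma}[Fixed-point lemma]\label{lem:fix}
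Let $G$ be order-consistent. For each $A\in V$, let $f_A:L^V\to L$ be such
that $\xi\le_A\eta$ implies $f_A(\xi)\le f_A(\eta)$. Then there is $\xi$ with
$\xi(A)=f_A(\xi)$ for all $A$.
\end{lemma}
\begin{proof}
The hypothesis implies that $f_A$ depends only on the coordinates reachable
from $A$. By Zorn's lemma, there is a maximal partial solution among those
whose domain $U$ is closed under outgoing edges. Suppose that $U\ne V$. By
order-consistency, some $A\notin U$ has no $A'\notin U$ with $A\succ A'$. Let
$W$ be the set of vertices outside $U$ that are reachable from $A$. For each
$A'\in W$, all walks from $A$ to $A'$ have the same sign $\sigma(A')$.

Order $L^W$ using $\le$ at the coordinates where $\sigma$ is positive and
$\ge$ at the others. This is a complete lattice. A walk from $A'\in W$ to
$A''\in W$ has sign $\sigma(A')\sigma(A'')$. Hence the functions $f_{A'}$ for
$A'\in W$, with the values on $U$ held fixed, define a monotone map on $L^W$.
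A fixed point of this map extends the partial solution to $U\cup W$, which is
closed under outgoing edges. This contradicts maximality.
\end{proof}

\subsection{Reducibility}

We define candidates by orthogonality, as in~\cite{LS05}. For a set $X$ with
$\epsilon\in X\subseteq\St$, put
\[
X^\perp=\{M\mid M\pi\in\N\text{ for all }\pi\in X\}.
\]
A \emph{candidate} is a set of this form. It contains every variable, is
contained in $\N$, and contains $M$ whenever it contains the head reduct of
$M$. The candidates are closed under intersections and include $\N$, so they
form a complete lattice. For a candidate $R$, let
$R^\top=\{\pi\in\St\mid M\pi\in\N\text{ for all }M\in R\}$. If $R=X^\perp$
then $X\subseteq R^\top$, and therefore $R=(R^\top)^\perp$.

For candidates $R$, $R'$ and $R_i$, define
\begin{align*}
R\Rightarrow R'&=\{M\in\N\mid M\,N\in R'\text{ for all }N\in R\},\\
\textstyle\prod_iR_i&=\{M\in\N\mid M\,\pr_i\in R_i\text{ for all }i\},\\
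\textstyle\sum_iR_i&=\text{the least candidate containing every $\iota_iM$
with $M\in R_i$.}
\end{align*}
The first set is a candidate, determined by $\epsilon$ and the stacks $N\pi$
with $N\in R$ and $\pi\in R'^\top$. The second is determined by $\epsilon$ and
the stacks $\pr_i\,\pi$ with $\pi\in R_i^\top$. The three operations are
monotone in all their arguments, except that $\Rightarrow$ is antitone in its
first.

\begin{lemma}[Closure lemma]\label{lem:closure}
\mbox{}
\begin{enumerate}
\item If $M[N/x]\in R'$ for all $N\in R$, then
$\lambda x.M\in R\Rightarrow R'$.
\item A term $\langle M_i\rangle_i$ with $M_i\in R_i$ for all $i$ is in
$\prod_iR_i$.
\item If $M\in\sum_iR_i$, and $N_i[K/x]\in R'$ for all $i$ and all
$K\in R_i$, then $M\,[x.N_i]_i\in R'$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (1), taking $N=x$ shows that $M\in\N$, so $\lambda x.M\in\N$. Each
$(\lambda x.M)\,N$ with $N\in R$ has its head reduct in $R'$, and so lies in
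$R'$. The proof of (2) is the same.

For (3), let $\pi\in R'^\top$, with $x$ not free in $\pi$. Taking $K=x$ gives
$N_i\,\pi\in\N$, so the stack $\pi'=[x.N_i]_i\,\pi$ is in $\St$. For
$K\in R_i$ we have $(\iota_iK)\,\pi'\to N_i[K/x]\,\pi\in\N$. The candidate
$\{\epsilon,\pi'\}^\perp$ thus contains all the generators of $\sum_iR_i$, and
hence contains $M$. So $M\,[x.N_i]_i\in(R'^\top)^\perp=R'$.
\end{proof}

Fix a definition $\D$ with an order-consistent graph. A \emph{valuation} $\xi$
assigns a candidate to each vertex. It determines a candidate $|C|_\xi$ for
every ground formula: use $\xi$ on defined atoms, $\N$ on parameter atoms, and
$\Rightarrow$, $\prod$ and $\sum$ on the logical symbols. The candidate
$|C|_\xi$ is monotone in the positive occurrences of atoms in $C$ and antitone
in the negative ones.

For a fixed-point atom $A$ with bodies $B_i$, put
$f_A(\xi)=\sum_i|B_i|_\xi$. This function satisfies the hypothesis of
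Lemma~\ref{lem:fix}.

For an inductive predicate $p$ and a family $P=(P_{\vec u})$ of candidates,
let $\xi[P]$ be $\xi$ with the value at each $p\,\vec u$ replaced by
$P_{\vec u}$. Define
\[
\Phi_\xi(P)_{\vec u}=\textstyle\sum_i|B_i|_{\xi[P]},
\qquad\text{where the $B_i$ are the bodies of $p\,\vec u$.}
\]
By the requirement on inductive predicates, $\Phi_\xi$ is monotone and has a
least fixed point $\mu\Phi_\xi$. Put
$f_{p\,\vec t}(\xi)=(\mu\Phi_\xi)_{\vec t}$.

To check the hypothesis of Lemma~\ref{lem:fix} for this function, suppose that
$\xi\le_{p\,\vec t}\eta$. Let $Z$ be the set of those $\vec u$ for which some
walk from $p\,\vec t$ to $p\,\vec u$ visits only atoms of $p$. All such walks
are positive. Let $Q$ agree with $\mu\Phi_\eta$ on $Z$ and be $\N$ elsewhere.
For $\vec u\in Z$, every atom of $p$ in a body of $p\,\vec u$ again has its
arguments in $Z$. Any other defined atom that occurs there with a given sign
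is reached from $p\,\vec t$ by a walk of that sign. Hence
\[
\Phi_\xi(Q)_{\vec u}\subseteq\Phi_\eta(\mu\Phi_\eta)_{\vec u}=Q_{\vec u}
\qquad(\vec u\in Z).
\]
So $\Phi_\xi(Q)\subseteq Q$, which gives $\mu\Phi_\xi\subseteq Q$ and
$f_{p\,\vec t}(\xi)\subseteq f_{p\,\vec t}(\eta)$.

From now on, $\xi$ is a valuation supplied by Lemma~\ref{lem:fix}, and $|C|$
means $|C|_\xi$. For each inductive predicate $p$, the family
$(|p\,\vec u|)_{\vec u}$ is $\mu\Phi_\xi$. Consequently $|A|=\sum_i|B_i|$ for
every defined atom $A$, of either kind, with bodies $B_i$.

\begin{lemma}[Reducibility lemma]\label{lem:red}
If $M:C$ in the context $x_1:C_1,\ldots,x_k:C_k$, and $N_j\in|C_j|$ for all
$j$, then $M[\vec N/\vec x]\in|C|$.
\end{lemma}
\begin{proof}
We use induction on the typing derivation. Every case except that of $\It$
follows from the definitions of $\Rightarrow$, $\prod$ and $\sum$, the
equation $|A|=\sum_i|B_i|$, and Lemma~\ref{lem:closure}.

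In the case of $\It$, the induction hypothesis gives
$F_{\vec u,i}\in|B_i[S/p]|\Rightarrow|S\,\vec u|$. Put
\[
P_{\vec u}=\{K\in\N\mid K\,\It^{\vec u}_F\in|S\,\vec u|\}.
\]
This is a candidate, determined by $\epsilon$ and the stacks
$\It^{\vec u}_F\,\pi$ with $\pi\in|S\,\vec u|^\top$. It suffices to prove that
$|p\,\vec u|\subseteq P_{\vec u}$.

Whenever the terms $m^\pm_E$ are defined, we have
\[
m^+_E\in|E|_{\xi[P]}\Rightarrow|E[S/p]|,\qquad
m^-_E\in|E[S/p]|\Rightarrow|E|_{\xi[P]}.
\]
This follows by induction on the number of logical symbols in $E$, using
Lemma~\ref{lem:closure}. For an atom of $p$ it uses the definition of $P$. For
any other atom the two candidates are equal.

Now let $B_i$ be a body of $p\,\vec u$, and let $K\in|B_i|_{\xi[P]}$. Then
\[
(\iota_iK)\,\It^{\vec u}_F\ \to\ F_{\vec u,i}\,(m^+_{B_i}\,K)\ \in\ |S\,\vec u|,
\]
so $\iota_iK\in P_{\vec u}$. Thus $\Phi_\xi(P)\subseteq P$, and hence
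$\mu\Phi_\xi\subseteq P$, as required.
\end{proof}

\subsection{Cut Admissibility and Consistency}

\begin{theorem}[Sufficiency of order-consistency]\label{thm:suff}
If $G(\D)$ is order-consistent, then under $\D$ every proof is normalizable,
cut is admissible in \LDIinf, and both \LDIinf\ and \LDI\ are consistent.
\end{theorem}
\begin{proof}
Taking $N_j=x_j$ in Lemma~\ref{lem:red} shows that every proof lies in $\N$.
Lemma~\ref{lem:nf} then gives cut admissibility. No rule other than cut can
conclude $\vdash\bot$, so \LDIinf\ is consistent. The Grounding Lemma
transfers consistency to \LDI.
\end{proof}

In particular, the extension suggested in the conclusion of~\cite{GN25}, to
inductive clauses that avoid only truly negative occurrences, is consistent.

\section{Proving that the Condition Is Necessary}\label{sec:nec}

We now start from a graph that is not order-consistent. We first construct a
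proof that does not normalize. Under an additional hypothesis on the graph, we
then construct a derivable sequent that has no cut-free derivation.

\subsection{Failure of Normalization}

Let $O$ be the formula $\forall n{:}\nat.\,\top$, and let $d$ be its closed
proof $\langle\langle\,\rangle\rangle_{n}$. We write $\no C$ for $C\imp O$. A
proof of $O$ can be thought of as a computation that is waiting for the value
of a counter.

The \emph{skeleton} $\D^\circ$ of a definition $\D$ has only fixed-point
predicates. It has one clause for each occurrence of a non-parameter atom $A$
in the body of a clause of $\D$. If $H$ is the head of that clause and
$\vec y$ lists the variables bound above the occurrence, the new clause is
\[
H\defn\exists\vec y.\,A\quad\text{if the occurrence is positive,}\qquad
H\defn\exists\vec y.\,\no A\quad\text{if it is negative.}
\]
Then $G(\D^\circ)=G(\D)$, and $\D^\circ$ is finite if $\D$ is. Under
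$\D^\circ$, a positive edge from $A$ to $A'$ means that $A'$ is reached from
$A$ by repeatedly passing to a component of a disjunctive formula. A negative
edge means that $\no A'$ is reached in this way. We work under $\D^\circ$ in
the next two lemmas.

We write $t(x,y)$ for a term whose free variables are among $x$ and $y$, and
$t(M,N)$ for the result of substituting into it. Thus $t(M,N)$ is not an
application.

\begin{definition}[codings]
Let $C$ and $E$ be ground formulas. A positive coding of $C$ in $E$ consists
of proofs
\[
v:C\vdash\pt(v):E\qquad\text{and}\qquad x:E,\,k:\no C\vdash\gt(x,k):O
\]
such that $\gt(\pt(V),K)\reds K\,V$ for all closed terms $V$ and $K$. A
negative coding of $C$ in $E$ consists of proofs
\[
k:\no C\vdash\wrap(k):E\qquad\text{and}\qquad x:E,\,v:C\vdash\call(x,v):O
\]
such that $\call(\wrap(K),V)\reds K\,V$ for all closed terms $V$ and $K$.
\end{definition}

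\begin{lemma}[Coding lemma]\label{lem:coding}
If there is a walk of a given sign from $A$ to $A'$, then $A'$ has a coding of
that sign in $A$.
\end{lemma}
\begin{proof}
We use three constructions.

First, $C$ has a positive coding in itself, given by $\pt(v)=v$ and
$\gt(x,k)=k\,x$.

Second, a coding of $C$ in $E$ gives one of the opposite sign in $\no E$. From
a positive coding, define
\[
\wrap(k)=\lambda x.\,\gt(x,k),\qquad\call(g,v)=g\ \pt(v).
\]
From a negative coding, define
\[
\pt(v)=\lambda x.\,\call(x,v),\qquad\gt(g,k)=g\ \wrap(k).
\]
In either case, one head step takes the left side of the new reduction law to
the left side of the old one.

Third, suppose that $E$ is the $l$th component of a disjunctive formula $E'$.
A positive coding in $E$ gives one in $E'$ by
\[
\pt'(v)=\iota_l\,\pt(v),\qquad\gt'(x,k)=x\,[y.N_i]_i,
\]
where $N_l=\gt(y,k)$ and $N_i=d$ for $i\ne l$. Again one head step leads to
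the old law. Negative codings are treated in the same way.

Now use induction on the walk, removing its first edge. The first construction
handles the empty walk. A positive edge is handled by iterating the third. A
negative edge is handled by applying the second and then iterating the third.
\end{proof}

If a formula had codings of both signs in itself, we could write down a
self-application. Along a chain $A_0\succ A_1\succ\cdots$, we can store in
$A_n$ only a function on $A_{n+1}$, so each round of self-application moves
one step down the chain. A term with only finitely many unfoldings would
eventually run out of steps. Our term avoids this by returning to $A_0$ after
each round, where a counter selects a new branch of an infinitary rule.

\begin{lemma}[Divergence lemma]\label{lem:div}
If $G(\D)$ is not order-consistent, then under $\D^\circ$ there is a closed
proof of $\top$ whose head reduction is infinite.
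\end{lemma}
\begin{proof}
Let $A_0\succ A_1\succ\cdots$. By Lemma~\ref{lem:coding}, $A_{n+1}$ has a
positive coding $(\pt_n,\gt_n)$ and a negative coding $(\wrap_n,\call_n)$ in
$A_n$. We compose the positive codings:
\begin{align*}
\Pt_0(v)&=v,&\Gt_0(x,k)&=k\,x,\\
\Pt_{n+1}(v)&=\Pt_n(\pt_n(v)),&
\Gt_{n+1}(x,k)&=\Gt_n(x,\lambda y.\,\gt_n(y,k)).
\end{align*}
The pair $(\Pt_n,\Gt_n)$ is a positive coding of $A_n$ in $A_0$. Indeed, by
induction on $n$,
\[
\Gt_{n+1}(\Pt_{n+1}(V),K)\reds(\lambda y.\,\gt_n(y,K))\ \pt_n(V)
\to\gt_n(\pt_n(V),K)\reds K\,V .
\]

For a variable $w:A_n$, define
\begin{align*}
c_n(w)&=\lambda y.\,\call_n(w,\pt_{n+1}(y))&&:\ \no A_{n+2},\\
b_n(w)&=\call_n\bigl(w,\wrap_{n+1}(c_n(w))\bigr)&&:\ O,
\end{align*}
and let
\[
\omega=\lambda x.\,\bigl\langle\,\Gt_n(x,\lambda w.\,b_n(w))\ \pr_{n+1}\,
\bigr\rangle_{n\in\mathbb N}\ :\ \no A_0 .
\]
No component of the tuple mentions $\omega$, so this is a well-founded closed
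term. Call a closed proof $K:\no A_{n+1}$ \emph{$n$-returning} if
\[
K\,V\reds\omega\ \Pt_{n+1}(V)\qquad\text{for every closed term }V.
\]
For such a $K$, put
\[
\Omega_n(K)=\omega\ \Pt_n(\wrap_n(K))\ \pr_n\ :\ \top,
\qquad K'=c_n(\wrap_n(K)).
\]
The proof $K'$ is $(n+1)$-returning, because
\[
K'\,V\to\call_n(\wrap_n(K),\pt_{n+1}(V))\reds K\ \pt_{n+1}(V)
\reds\omega\ \Pt_{n+2}(V).
\]
Moreover,
\begin{align*}
\Omega_n(K)
&\to^2\ \Gt_n\bigl(\Pt_n(\wrap_n(K)),\lambda w.\,b_n(w)\bigr)\ \pr_{n+1}\\
&\reds\ (\lambda w.\,b_n(w))\ \wrap_n(K)\ \pr_{n+1}\\
&\to\ \call_n\bigl(\wrap_n(K),\wrap_{n+1}(K')\bigr)\ \pr_{n+1}\\
&\reds\ K\ \wrap_{n+1}(K')\ \pr_{n+1}\\
&\reds\ \omega\ \Pt_{n+1}(\wrap_{n+1}(K'))\ \pr_{n+1}\ =\ \Omega_{n+1}(K').
\end{align*}
The proof $K_0=\lambda y.\,\omega\ \Pt_1(y)$ is $0$-returning. Hence the head
reduction of $\Omega_0(K_0)$ is infinite.
\end{proof}

For instance, the skeleton of \eqref{eq:ray} consists of the two clauses
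$p\,N\defn p\,(s\,N)$ and $p\,N\defn\no\,p\,(s\,N)$, and these already admit a
divergent closed proof.

\begin{theorem}[Characterization of normalizability]\label{thm:norm}
For a signed graph $G$, the following are equivalent.
\begin{enumerate}
\item $G$ is order-consistent.
\item Under every definition over $G$, every proof is normalizable.
\item Under every definition over $G$ without inductive predicates, head
reduction terminates on every closed proof of $\top$.
\end{enumerate}
If $G$ is the dependency graph of a finite definition, the equivalence also
holds with (2) and (3) restricted to finite definitions.
\end{theorem}
\begin{proof}
Subgraphs of an order-consistent graph are order-consistent, so
Theorem~\ref{thm:suff} shows that (1) implies (2). Clearly (2) implies (3).
Every signed graph is $G(\D)$ for some $\D$: take a clause $A\defn A'$ for
each positive edge and a clause $A\defn\neg A'$ for each negative one. If (1)
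fails, then by Lemma~\ref{lem:div} the skeleton of any $\D$ with $G(\D)=G$
violates (3). That skeleton is finite if $\D$ is.
\end{proof}

\subsection{Failure of Cut Admissibility}

Write $A\gg A'$ if there is a negative walk from $A$ to $A'$ and also a walk
from $A$ to $A'$ all of whose edges are positive. Thus $A\gg A'$ implies
$A\succ A'$. We show that an infinite chain for this stronger relation allows
us to reproduce the clause \eqref{eq:ray}.

\begin{lemma}[Embedding lemma]\label{lem:embed}
If $G$ has an infinite sequence $A_0\gg A_1\gg\cdots$, then
$\Gamma_0\vdash\bot$ is derivable under some definition over $G$. This
definition consists of ground fixed-point clauses with quantifier-free bodies,
and no positive occurrence in it stands to the left of an implication.
\end{lemma}
\begin{proof}
For an edge $e$ with target $A'$, let $e^*$ be $A'$ if $e$ is positive and
$\neg A'$ if it is negative. An atom with exactly one body is equivalent to
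that body, and an odd number of negations is equivalent to one negation.

Suppose first that $G$ has a negative closed walk. A shortest such walk is a
cycle without repeated vertices. Give each of its vertices $A$ the clause
$A\defn e^*$, where $e$ is the edge of the cycle that leaves $A$. Then
$A\equiv\neg A$, and so $\vdash\bot$ is derivable.

Now suppose that every closed walk is positive. We then have the following
fact:
\begin{equation}\label{eq:noreturn}
\text{if }u\succ w,\text{ there is no walk from $w$ to $u$.}
\end{equation}

\emph{A positive ray.} Let $W_n$ be a walk from $A_n$ to $A_{n+1}$ with only
positive edges. It is nonempty by \eqref{eq:noreturn}. If $u$ lies on $W_n$
and $w$ lies on $W_m$ with $m\ge n+2$, then $u\succ w$, and in particular
$u\ne w$. Each vertex therefore appears only finitely often in the infinite
walk $W_0W_1\cdots$. Start at $A_0$, and always leave a vertex by the edge
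that follows its last appearance. This gives an infinite path $R$ with
distinct vertices and positive edges. Each vertex $u$ of $R$ satisfies
$u\succ w$ for all sufficiently late vertices $w$ of $R$.

\emph{Negative detours.} Call a negative walk a \emph{detour} if its endpoints
lie on $R$ and its interior vertices are distinct and lie off $R$. A detour
ends strictly later on $R$ than it begins, since otherwise it would close up
to a negative closed walk.

For any vertex $w$ of $R$, there is a detour whose vertices are all reachable
from $w$. To find one, take a negative walk from $w$ to a later vertex of $R$
and cut it at each of its visits to $R$. One of the pieces is negative.
Deleting closed subwalks from that piece preserves its sign and makes its
interior vertices distinct.

We choose detours $E_k$, from $u_k$ to $u_k'$, by recursion. Let $E_0$ be any
detour. Given $E_k$, choose $w$ on $R$ with $u_k'\succ w$, and let $E_{k+1}$
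be a detour whose vertices are reachable from $w$. By \eqref{eq:noreturn}, no
vertex of $E_{k+1}$ reaches $u_k'$. On the other hand, $u_k'$ is reachable
from every vertex of $E_0,\ldots,E_k$ and from every earlier vertex of $R$.
The detours are thus pairwise disjoint, and their endpoints appear on $R$ in
the order $u_0,u_0',u_1,u_1',\ldots$.

\emph{The definition.} Let $u^+$ denote the successor of $u$ on $R$, and let
$e_k$ be the first edge of $E_k$. Take the clauses
\begin{align*}
u_k&\defn a\,k\wedge(u_k^+\vee e_k^*)&&\text{for each }k,\\
u&\defn u^+&&\text{for every other vertex $u$ of $R$,}\\
u&\defn e^*&&\text{if a detour leaves its interior vertex $u$ by the edge $e$.}
\end{align*}
This definition is over $G$, has the stated form, and gives each atom at most
one body. The second group of clauses gives $u_k^+\equiv u_k'\equiv u_{k+1}$.
Since $E_k$ is negative, the third gives $e_k^*\equiv\neg u_k'$. Therefore
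$u_k\equiv a\,k\wedge(u_{k+1}\vee\neg u_{k+1})$, and Lemma~\ref{lem:shift}
applies.
\end{proof}

Call a definition \emph{conservative} if every derivable ground sequent whose
predicates are all parameters has a derivation that avoids the rules for
defined atoms.

\begin{theorem}[Conditions for cut admissibility]\label{thm:cut}
For a signed graph $G$, each of the following statements implies the next.
\begin{enumerate}
\item $G$ is order-consistent.
\item Cut is admissible in \LDIinf\ under every definition over $G$.
\item Every definition over $G$ is conservative.
\item No definition over $G$ makes $\Gamma_0\vdash\bot$ derivable.
\item $G$ has no infinite sequence $A_0\gg A_1\gg\cdots$.
\end{enumerate}
Suppose in addition that every negative edge of $G$ is accompanied by a
positive edge with the same source and target. Then the five statements are
equivalent, and they hold exactly when the vertices can be assigned ordinals
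that do not increase along any edge and decrease along every negative edge.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:suff} shows that (1) implies (2). If the predicates of a
sequent are all parameters, then by inspection of the rules the same is true
throughout any cut-free derivation of it. So (2) implies (3). The first claim
of Lemma~\ref{lem:shift} shows that (3) implies (4), and Lemma~\ref{lem:embed}
shows that (4) implies (5).

Under the additional hypothesis, any walk can be replaced by one through the
same vertices that has only positive edges. Then $\gg$ and $\succ$ coincide,
so (5) implies (1).

An assignment of ordinals as in the statement decreases along $\succ$, and so
gives (1). Conversely, given (1), define
$\ell(A)=\sup\{\ell(A')+1\mid A\succ A'\}$ by well-founded recursion. If there
is an edge from $A$ to $A'$, then $A'\succ A''$ implies $A\succ A''$, so
$\ell(A)\ge\ell(A')$. If that edge is negative, then $A\succ A'$ by the
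additional hypothesis, so $\ell(A)>\ell(A')$.
\end{proof}

We finish with the distinction used in~\cite{Tiu12,GN25}, which ignores parity
and asks only whether an occurrence is to the left of an implication. Let $K$
be a directed graph on the defined ground atoms, some of whose edges are
marked \emph{free}. A definition \emph{respects} $K$ if, whenever a defined
atom $A'$ occurs in a body of $A$, there is an edge from $A$ to $A'$, and this
edge is free if the occurrence is to the left of an implication.

\begin{corollary}[Necessity of ground stratification]\label{cor:ground}
Cut is admissible in \LDIinf\ under every definition that respects $K$ if and
only if the vertices of $K$ can be assigned ordinals that do not increase
along any edge and decrease along every free edge. The same holds with
conservativity in place of cut admissibility.
\end{corollary}
\begin{proof}
Let $G$ have a positive edge for every edge of $K$ and a negative edge for
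every free one. Every definition that respects $K$ is over $G$, so
Theorem~\ref{thm:cut} gives sufficiency. If there is no such assignment, then
statement (5) of that theorem fails. The definition supplied by
Lemma~\ref{lem:embed} then respects $K$ and is not conservative, and hence cut
is not admissible under it.
\end{proof}

Taking every edge to be free, we see that an unsigned graph guarantees
conservativity exactly when it has no infinite walk.

\section{Conclusion}\label{sec:conclusion}

We have identified the weakest condition on signed dependency graphs that
ensures normalization in the ground logic. Where each dependency is either
monotone or unrestricted, the same condition is the weakest that ensures cut
admissibility or conservativity. A criterion that accepts more definitions,
while retaining these properties, must therefore use information that the
graph forgets.

The closest earlier characterization is Mendler's~\cite{Men91}, which shows
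that a positivity condition on a finite system of recursive type equations is
necessary and sufficient for strong normalization. Lemma~\ref{lem:coding}
follows his idea of passing a term through a type in which it is nested. What
Lemma~\ref{lem:div} adds is the counter, which allows self-application to
continue without a cycle. Tennant~\cite{Ten95} observed that the proof
underlying Yablo's paradox has a nonterminating reduction that does not
repeat. That paradox is inconsistent and uses infinitely many references from
each sentence, while neither feature is needed here. Our treatment of
inductive predicates by least fixed points of candidates is close to that of
Baelde and Nadathur~\cite{BN12}, who prove strong normalization for a
non-ground calculus with monotone fixed points and recursive definitions given
by rewriting.

Our theorems do not characterize the graphs that guarantee bare consistency,
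that is, the underivability of $\vdash\bot$. Clause \eqref{eq:ray} is
consistent in that sense, although it refutes consistent assumptions. Recent
work on the two-valued problem includes the counterexample of~\cite{Note26}
and the positive results of Dyrkolbotn and Walicki~\cite{DW26}.

Several questions remain. The first is where cut admissibility lies between
statements (1) and (5) of Theorem~\ref{thm:cut} for arbitrary signed graphs. A
positive walk that contains negative edges introduces double negations, which
do not affect Lemma~\ref{lem:div} but defeat the proof of
Lemma~\ref{lem:shift}. The second is what happens when ground proofs are
required to be computable, since our divergent proof is built from a chain
that need not be. Finally, we have not treated co-induction, generic
quantification, nominal abstraction or the induction rule of~\cite{GN26}, and
we make no claim about cut elimination in the non-ground calculus.

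\end{document}
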